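\documentclass{article}
\usepackage[left=2cm,right=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\def\ra{\rightarrow}
\def\lra{\hookrightarrow}
\def\lift{\leadsto}
\def\Type{\mathsf{Type}}
\def\S{\mathbb{S}}
\def\T{\mathbb{T}}
\def\D{\mathbb{D}}
\def\R{\mathcal{R}}
\def\In{\mathsf{in}}
\def\Out{\mathsf{out}}
\def\id{\mathsf{id}}
\def\Set{\mathit{Set}}
\def\El{\mathit{El}}
\def\Prop{\mathit{Prop}}
\def\Prf{\mathit{Prf}}
\def\tm{\mathit{tm}}
\def\pair{\mathsf{pair}}
\def\mk{\mathsf{mk}}
\def\fst{\mathsf{fst}}
\def\snd{\mathsf{snd}}
\def\HFOL{\mathtt{HFOL}}
\def\SFOL{\mathtt{SFOL}}
\newcommand{\lpr}{$\lambda\Pi/\R$\xspace}
\newcommand{\rn}[1]{\;\textsc{[#1]}}

\begin{document}

\title{Theory Morphisms up to Isomorphism for Regular Theories\\ of the $\lambda\Pi$-Calculus Modulo Rewriting}
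\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Encodings in the $\lambda\Pi$-calculus modulo rewriting rely on rules that rewrite types.
A theory morphism must send the two sides of such a rule to convertible types, but natural translations often produce types that are only isomorphic.
Inserting the isomorphisms into proofs raises a coherence problem, because dependent types can observe how they were inserted.

We solve this problem for regular theories.
These are left-linear and confluent, their type-level rules are non-overlapping constructor patterns, and their rules only match on data whose type cannot be unfolded.
An explicit variant of such a theory replaces each type-level rule by two mutually inverse constants.
We prove that its coercions are coherent exactly when no type unfolds to itself.
In that case every proof lifts to the explicit variant, uniquely up to conversion, and a morphism into any theory with $\eta$ need only preserve type-level rules up to isomorphism.
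Termination is assumed only if the source also uses $\eta$.
Acyclic explicit variants exist for all terminating orthogonal regular theories with well-typed rules, and for the encodings of all finite functional pure type systems.
As an application, we obtain the sort erasure between computational theories that Traversi\'e and Rabe could not express as a morphism.
\end{abstract}

\section{Introduction}

\paragraph{Motivation and Related Work}
A logical framework provides one language for formal systems and for the translations between them.
The $\lambda\Pi$-calculus modulo rewriting~\cite{CD} (\lpr), implemented in Dedukti~\cite{dedukti}, adds rewrite rules to LF~\cite{LF}.
Its most characteristic rules act on types:
\[
\Prf(p \Rightarrow q) \lra \Prf(p) \ra \Prf(q)
\qquad\qquad
\El(\pi(a,b)) \lra \Pi x : \El(a).\,\El(b~x).
\]
They let an encoded system borrow abstraction and application from the framework.
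The standard encodings of predicate logic, higher-order logic and pure type systems all use them~\cite{CD,theoryU}.

Traversi\'e and Rabe~\cite{TR} developed theory morphisms for \lpr.
A morphism sends constants to terms, and must send the two sides of each rule to convertible terms.
For a type-level rule, this demands an equality of types, and they report two consequences~\cite[Section~5.4]{TR}.
Their translation from hard-sorted to soft-sorted logic fails on the rule for the universal quantifier, whose two sides are sent to types that differ by currying.
Moreover, they expect no translation from a computational theory, which has type-level rules, to its deductive counterpart, which has introduction and elimination constants instead.

The natural remedy is to ask for an isomorphism instead of an equality.
But a source term does not record where it uses a rule, so the translation must choose where to insert isomorphisms.
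The inserted terms then occur in types, where conversion compares them.
We therefore need all choices to agree.
This problem is circular: the isomorphisms between two types depend on the conversions between the objects inside them, and these objects contain isomorphisms themselves.

The closest result for \lpr is due to Blot, Dowek, Traversi\'e and Winterhalter~\cite{BDTW}, who replace object-level rules by equality axioms.
They keep four fixed type-level rules and exclude all others.
Assaf~\cite{assaf} proves conservativity for one family of type-level rules, namely the encodings of functional pure type systems, and does so without $\eta$.
Felicissimo~\cite{felicissimo} obtains adequate encodings by avoiding rules that produce function types.
Without dependent types, implicit and explicit unfolding have been compared for deduction modulo~\cite{dowek} and for recursive types~\cite{AF}.
In dependent type theory, the same distinction separates strict from weak Tarski universes~\cite{kovacs}.

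Our overall strategy of inserting canonical isomorphisms goes back to Curien~\cite{curien} and Hofmann~\cite{hofmann}; see also~\cite{WST}.
Hofmann obtains coherence from uniqueness of identity proofs, Bocquet~\cite{bocquet} reduces conservativity problems to an acyclicity condition, and coercive subtyping~\cite{LSX} assumes that the basic coercions are coherent.
Here no equality type is available, and coherence has to be derived from the shape of the rules.

\paragraph{Contribution}
We consider \emph{regular} theories.
They are left-linear and confluent, their type-level rules are non-overlapping constructor patterns, and they only match on data whose type cannot be unfolded.
An \emph{explicit variant} replaces each type-level rule by two mutually inverse constants and keeps the object-level rules confluent.
Explicit variants and target theories always have $\eta$.
The source may have $\eta$ if it is terminating.
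We make three contributions.

Firstly, we prove that the coercions of an explicit variant are coherent if and only if it is \emph{acyclic}, meaning that no type unfolds to itself (Theorem~\ref{thm:coh}).
No coherence equation is added.

Secondly, we prove that every judgment of a regular theory lifts to any acyclic explicit variant, uniquely up to coercion (Theorem~\ref{thm:lift}).
Thus erasing the isomorphisms reflects both inhabitation and conversion.
We also construct an acyclic explicit variant for every orthogonal regular theory with well-typed rules that is either terminating or syntactically guarded and checked without $\eta$ (Theorem~\ref{thm:exist}).

Thirdly, we introduce \emph{weak theory morphisms}, which send each type-level rule to an isomorphism.
For regular sources with an acyclic explicit variant, they preserve all judgments (Theorem~\ref{thm:pres}).
The user checks two conversions per type-level rule, and the target need not be confluent or terminating.
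This yields the missing sort erasure.
It also yields translations from computational to deductive theories, once introduction and elimination are made inverse to each other.

\paragraph{Overview}
Section~\ref{sec:calc} fixes the calculus and defines regular theories.
Section~\ref{sec:expl} defines explicit variants and proves coherence.
Section~\ref{sec:lift} proves the Lifting theorem and discusses its hypotheses.
Section~\ref{sec:weak} presents weak morphisms and their applications.

\section{The $\lambda\Pi$-Calculus Modulo Rewriting}
\label{sec:calc}

Every constant has an arity.
\emph{Terms} $t,u$ are objects or types:
\begin{align*}
&\textit{Objects} & M,N &::= x \mid c(M_1,\dots,M_n) \mid \lambda x : A.\,M \mid M~N \\
&\textit{Types} & A,B &::= a(M_1,\dots,M_n) \mid \Pi x : A.\,B
\end{align*}
Types of the first form are \emph{atomic}, and the others are \emph{products}.
The type $A$ in $\lambda x : A.\,M$ is an \emph{annotation}.

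A theory is a finite sequence of declarations and rewrite rules.
A declaration has the form $c : \Pi\Delta.\,B$ or $a : \Pi\Delta.\,\Type$, where the length of the context $\Delta$ is the arity.
The argument types in $\Delta$ and the result type $B$ are its \emph{declared types}; they must be well formed in the preceding theory.
In a rule $\ell \lra r$, the term $\ell$ is not a variable, is built from constants and variables without $\lambda$ or application, and contains all free variables of $r$.
The rule is \emph{object-level} or \emph{type-level} according to the level of its two sides.

As in~\cite{TR}, conversion is untyped.
We write $\equiv_{\beta\R}$ for the congruence generated by $\beta$ and the instances of the rules, and simply $\equiv$ when $\eta$ is added.
Typing comes in two versions, without and with $\eta$, and $\equiv_{\beta(\eta)\R}$ denotes the conversion of the version in use.
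We write $\Gamma \vdash \theta : \Delta$ when $\Gamma \vdash x\theta : A\theta$ for every $x : A$ in $\Delta$, and $c(\theta)$ for $c$ applied to the values of $\theta$.
All contexts are assumed well formed.
\begin{gather*}
\frac{x : A \in \Gamma}{\Gamma \vdash x : A}
\qquad
\frac{c : \Pi\Delta.\,B \quad \Gamma \vdash \theta : \Delta}{\Gamma \vdash c(\theta) : B\theta}
\qquad
\frac{a : \Pi\Delta.\,\Type \quad \Gamma \vdash \theta : \Delta}{\Gamma \vdash a(\theta) : \Type}
\qquad
\frac{\Gamma \vdash A : \Type \quad \Gamma, x : A \vdash B : \Type}{\Gamma \vdash \Pi x : A.\,B : \Type}
\\[1ex]
\frac{\Gamma \vdash A : \Type \quad \Gamma, x : A \vdash M : B}{\Gamma \vdash \lambda x : A.\,M : \Pi x : A.\,B}
\quad\;
\frac{\Gamma \vdash M : \Pi x : A.\,B \quad \Gamma \vdash N : A}{\Gamma \vdash M~N : B[N]}
\quad\;
\frac{\Gamma \vdash M : A \quad \Gamma \vdash B : \Type \quad A \equiv_{\beta(\eta)\R} B}{\Gamma \vdash M : B}
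\end{gather*}
Here and below, $t[N]$ abbreviates $t[x \leftarrow N]$.
We freely use weakening, substitution and inversion of these rules.

\begin{remark}[Arities]
This is the fragment of the calculus of~\cite{TR} without type-level abstractions and without partially applied constants.
Partial applications are written as $\eta$-expansions, and an object constant that occurs in no left-hand side can be given arity $0$.
Source theories are taken in this fragment.
Target theories may use the full calculus.
\end{remark}

An object constant is \emph{rigid} if it is the root of no left-hand side, and \emph{matched} if it occurs below the root of some left-hand side.
A type is \emph{inert} if it has the form $a(\vec M)$ and there are no rule $a(\vec p) \lra r$ and substitutions $\theta,\theta'$ with $\vec M\theta \equiv \vec p\,\theta'$.
For instance, $a(\vec M)$ is inert when $a$ has no rule.

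\begin{definition}[Regular theory]
\label{def:reg}
A theory $\S$ is \emph{regular} when:
\begin{enumerate}
\item no variable occurs twice in a left-hand side, and $\beta\R$-reduction is confluent,
\item the object constants in type-level left-hand sides are rigid, and the left-hand sides of two distinct type-level rules have no common instance,
\item whenever $c(\dots)$ is the $i$-th argument of a constant $d$ in a left-hand side, the declared result type of $c$ and the declared $i$-th argument type of $d$ are inert.
\end{enumerate}
\end{definition}

A theory is \emph{terminating} if $\beta\R$-reduction terminates on the terms that are well typed with $\eta$.
It is \emph{guarded} if there is no cycle in the graph that has an edge from $a$ to $a'$ for each rule $a(\vec p) \lra a'(\vec M)$.
Rules that produce a product contribute no edge.

\begin{example}[Computational $\HFOL$]
\label{ex:hfol}
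Hard-sorted logic has types $\Set$ and $\Prop$, families $\El : \Set \ra \Type$ and $\Prf : \Prop \ra \Type$, and
\begin{align*}
&{\Rightarrow} : \Prop \ra \Prop \ra \Prop & &\Prf(p \Rightarrow q) \lra \Prf(p) \ra \Prf(q) \\
&\forall : \Pi a : \Set.\,(\El(a) \ra \Prop) \ra \Prop & &\Prf(\forall(a,p)) \lra \Pi x : \El(a).\,\Prf(p~x).
\end{align*}
The rules are \emph{orthogonal}, that is, left-linear and without critical pairs.
Orthogonal rules are confluent together with $\beta$, with or without annotations~\cite{KOR}.
Since $\Prop$ is inert, the theory is regular.
It is also guarded.
\end{example}

\begin{example}[Pure type systems]
\label{ex:pts}
The encoding~\cite{CD} of a finite functional pure type system declares $U_s : \Type$ and $\El_s : U_s \ra \Type$ for every sort $s$.
For every axiom $s_1 : s_2$ and every product rule $(s_1,s_2,s_3)$, respectively, it has
\begin{align*}
&u_{s_1} : U_{s_2} & &\El_{s_2}(u_{s_1}) \lra U_{s_1} \\
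&\pi_{s_1 s_2} : \Pi a : U_{s_1}.\,(\El_{s_1}(a) \ra U_{s_2}) \ra U_{s_3} & &\El_{s_3}(\pi_{s_1 s_2}(a,b)) \lra \Pi x : \El_{s_1}(a).\,\El_{s_2}(b~x).
\end{align*}
This theory is orthogonal, regular and guarded, whether or not the pure type system normalizes.
\end{example}

\section{Explicit Variants}
\label{sec:expl}

\subsection{Formal Definition}

Let $\ell_j$ and $\hat r_j$ be types in a context $\Delta_j$ with variables $\vec x$, where $\ell_j$ is atomic.
The \emph{isomorphism} $(\Delta_j,\ell_j,\hat r_j)$ consists of two new constants and two \emph{cancellation rules}:
\begin{align*}
&\In_j : \Pi(\Delta_j, z : \hat r_j).\,\ell_j & &\Out_j(\vec x, \In_j(\vec x,z)) \lra z \\
&\Out_j : \Pi(\Delta_j, z : \ell_j).\,\hat r_j & &\In_j(\vec x, \Out_j(\vec x,z)) \lra z.
\end{align*}
Let $\D$ be a theory with some isomorphisms and no type-level rules.
We always use $\D$ with $\eta$.
Two types of $\D$ are convertible exactly when they have the same root and convertible components.
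Hence types are unique up to conversion, and $\beta$-reduction preserves typing.

We write $\id$ and $\circ$ for the terms expressing identity and composition, omit evident annotations, and set
\[
\In_j^\theta = \lambda z.\,\In_j(\theta,z)
\qquad
\Out_j^\theta = \lambda z.\,\Out_j(\theta,z)
\qquad
\Pi(\kappa,\kappa') = \lambda f.\,\lambda x.\,\kappa'~(f~(\kappa~x)),
\]
where $x$ may occur in $\kappa'$ but not in $\kappa$.

\begin{definition}[Coercion]
The judgment $\Gamma \vdash \kappa : A \sim B$, for types $A$ and $B$ well formed in $\Gamma$, is defined by
\begin{gather*}
\frac{A \equiv B \quad A \text{ atomic}}{\Gamma \vdash \id : A \sim B}\rn{Atom}
\qquad
\frac{\Gamma \vdash \kappa : A' \sim A \quad \Gamma, x : A' \vdash \kappa' : B[\kappa~x] \sim B'}{\Gamma \vdash \Pi(\kappa,\kappa') : \Pi x : A.\,B \sim \Pi x : A'.\,B'}\rn{Prod}
\\[1ex]
\frac{\Gamma \vdash \theta : \Delta_j \quad A \equiv \ell_j\theta \quad \Gamma \vdash \kappa : \hat r_j\theta \sim B}{\Gamma \vdash \kappa \circ \Out_j^\theta : A \sim B}\rn{Out}
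\qquad
\frac{\Gamma \vdash \theta : \Delta_j \quad B \equiv \ell_j\theta \quad \Gamma \vdash \kappa : A \sim \hat r_j\theta}{\Gamma \vdash \In_j^\theta \circ \kappa : A \sim B}\rn{In}
\end{gather*}
We call $\kappa$ a \emph{coercion}, and write $A \sim B$ when one exists.
Its \emph{size} is the number of uses of these four rules.
\end{definition}

A coercion from $A$ to $B$ has type $A \ra B$.
A coercion between two products necessarily ends with \textsc{Prod}.
We now describe all the ways of inserting coercions into a term.

\begin{definition}[Lifting]
The judgments $\Gamma \vdash M \lift N : A$ and $\Gamma \vdash A_0 \lift A$ relate a term without $\In$ and $\Out$ to a well-typed term of $\D$, called its \emph{lift}.
We write $\Gamma \vdash \theta_0 \lift \theta : \Delta$ when $\Gamma \vdash x\theta_0 \lift x\theta : A\theta$ for all $x : A$ in $\Delta$.
Contexts and declarations below are those of $\D$.
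\begin{gather*}
\frac{x : A \in \Gamma}{\Gamma \vdash x \lift x : A}
\qquad
\frac{c : \Pi\Delta.\,B \quad \Gamma \vdash \theta_0 \lift \theta : \Delta}{\Gamma \vdash c(\theta_0) \lift c(\theta) : B\theta}
\qquad
\frac{a : \Pi\Delta.\,\Type \quad \Gamma \vdash \theta_0 \lift \theta : \Delta}{\Gamma \vdash a(\theta_0) \lift a(\theta)}
\\[1ex]
\frac{\Gamma \vdash A_0 \lift A \quad \Gamma, x : A \vdash B_0 \lift B}{\Gamma \vdash \Pi x : A_0.\,B_0 \lift \Pi x : A.\,B}
\qquad
\frac{\Gamma \vdash A_0 \lift A \quad \Gamma, x : A \vdash M \lift N : B}{\Gamma \vdash \lambda x : A_0.\,M \lift \lambda x : A.\,N : \Pi x : A.\,B}
\\[1ex]
\frac{\Gamma \vdash M \lift F : \Pi x : A.\,B \quad \Gamma \vdash N \lift P : A}{\Gamma \vdash M~N \lift F~P : B[P]}
\qquad
\frac{\Gamma \vdash A_0 \lift A \quad \Gamma \vdash \kappa : A \sim B}{\Gamma \vdash A_0 \lift B}\rn{Cast}
\\[1ex]
\frac{\Gamma \vdash M \lift N : A \quad \Gamma \vdash \kappa : A \sim B \quad \Gamma \vdash_\D N' : B \quad N' \equiv \kappa~N}{\Gamma \vdash M \lift N' : B}\rn{Cast}
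\end{gather*}
A lift is \emph{direct} if its last rule is not \textsc{Cast}.
A context $\Gamma$ lifts $\Gamma_0$ if it has the same variables and each of its types lifts the corresponding type of $\Gamma_0$, in the preceding part of $\Gamma$.
\end{definition}

\begin{definition}[Explicit variant]
\label{def:expl}
An \emph{explicit variant} $\D$ of a regular theory $\S$ is obtained by replacing the items of $\S$ in order, each lift being taken in the part of $\D$ already built.
\begin{enumerate}
\item In a declaration, every declared type is replaced by a direct lift.
\item A type-level rule $\ell_j \lra r_j$ is replaced by an isomorphism $(\Delta_j,\ell_j,\hat r_j)$, where $\Delta_j$ declares exactly the variables of $\ell_j$, and $\hat r_j$ is a direct lift of $r_j$.
\item An object-level rule $\ell \lra r$ is replaced by $\ell \lra \hat r$, where $\Delta \vdash r \lift \hat r : C$ and $\Delta$ declares only variables of $\ell$.
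Every well-typed instance $\Gamma \vdash_\D \ell\theta : B$ must satisfy $\Gamma \vdash_\D \theta : \Delta$ and $B \equiv C\theta$.
\end{enumerate}
We require that $\beta$ together with the rules of item~3 be confluent on objects without annotations.
\end{definition}

The condition in item~3 ensures that the rule preserves typing, and it allows ill-typed linearized left-hand sides.
The confluence requirement does not involve the cancellation rules.
It is automatic when $\S$ is orthogonal.

\begin{example}
\label{ex:variants}
In Examples~\ref{ex:hfol} and~\ref{ex:pts}, all declared types and right-hand sides lift to themselves.
So we get explicit variants by just replacing each rule by its isomorphism.
For $\HFOL$, the constants $\In_j$ and $\Out_j$ are the introduction and elimination rules: this is the deductive variant of~\cite{TR} with cancellation rules added.
For a product rule of a pure type system, they are abstraction and application, and the cancellation rules are their $\beta$- and $\eta$-laws.
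\end{example}

From now on, $\S$ is a regular theory and $\D$ is an explicit variant of it.
The \emph{erasure} $|t|$ of a term of $\D$ is defined by $|\In_j(\theta,N)| = |\Out_j(\theta,N)| = |N|$, and homomorphically otherwise.
It commutes with substitution.

\begin{lemma}[Erasure]
\label{lem:erase}
\leavevmode
\begin{enumerate}
\item If $t \equiv u$ in $\D$, then $|t| \equiv |u|$ in $\S$.
\item If $u$ is a lift of $t$, then $|u| \equiv t$ in $\S$.
\item Erasure maps typing judgments of $\D$ to typing judgments of $\S$ with $\eta$.
\item If $\Gamma \vdash_\D N : A$, then $\Gamma \vdash |N| \lift N : A$. If $\Gamma \vdash_\D A : \Type$, then $\Gamma \vdash |A| \lift A$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove items 1--3 by induction on the length of the theory.
By the induction hypothesis, the declared types and right-hand sides of $\D$ erase to well-typed terms convertible to those of $\S$.
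Cancellation rules erase to identities, so item~1 follows.
An induction on $\kappa : A \sim B$ then gives $|A| \equiv |B|$ and $|\kappa| \equiv \id$, and item~2 follows by induction on lifting.
Item~3 is an induction on typing, using the conversion rule at constants.
Item~4 is also an induction on typing.
It uses \textsc{Cast} for $\In_j$, for $\Out_j$ and for conversion, with the identity coercions of Lemma~\ref{lem:stable} below.
\end{proof}

\begin{lemma}[Stability]
\label{lem:stable}
\leavevmode
\begin{enumerate}
\item Coercions are closed under weakening and well-typed substitution, with the same size.
\item If the source and target of a coercion are replaced by convertible well-formed types, there is a convertible coercion of the same size between the new types.
\item Convertible well-formed types are related by a coercion convertible to $\id$.
\end{enumerate}
\end{lemma}

\begin{proof}
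Items 1 and 2 are inductions on size.
In the case \textsc{Prod} of item~2, the type of $x$ is changed by applying item~1 to the identity substitution.
Item~3 is an induction on the number of products outside objects, which substitution preserves.
It uses $\Pi(\id,\id) \equiv \id$.
\end{proof}

\subsection{Coherence Theorem}

In a context $\Gamma$, we say that $A$ \emph{unfolds} to $B$, written $A \rhd B$, when $A \equiv \ell_j\theta$ and $B \equiv \hat r_j\theta$ for some $\Gamma \vdash_\D \theta : \Delta_j$.
We call $\D$ \emph{acyclic} if no well-formed type satisfies $A \rhd^+ A$, in any context.

\begin{theorem}[Coherence]
\label{thm:coh}
An explicit variant of a regular theory is acyclic if and only if any two coercions with the same context, source and target are convertible.
\end{theorem}

The main point is that a type unfolds in at most one way.
For this we need rigid constants to be injective in $\D$.
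This does not follow from their injectivity in $\S$, as we do not yet know that erasure reflects conversion.
We prove it on untyped terms, which breaks the circularity described in the introduction.
The cancellation rules are not left-linear, so we move their parameters into labels, in the spirit of conditional linearization~\cite{devrijer}.

The \emph{skeleton} of an object is obtained by deleting annotations and replacing $\In_j(\theta,N)$ and $\Out_j(\theta,N)$ by $\In_j^{e}(N)$ and $\Out_j^{e}(N)$.
The \emph{label} $e$ is the conversion class of the tuple $\theta$.
Objects with the same skeleton are convertible, because
$\lambda x : A.\,M \equiv \lambda x : A.\,(\lambda x : B.\,M)~x \equiv \lambda x : B.\,M$.
So substitution is well defined on skeletons.

A variable is \emph{free} in a label if it is free in all its representatives.
Some representative has no other free variable.
Indeed, if $\theta \equiv \theta'$ and $x$ is not free in $\theta'$, then $\theta[N] \equiv \theta'$ for any closed object $N$.

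We reduce skeletons, never inside labels, by two relations.
The relation $\ra_1$ consists of $\beta$ and the rules $\ell \lra \hat r$.
The relation $\ra_2$ consists of
\[
\lambda x.\,t~x \ra_2 t \quad (x \text{ not free in } t)
\qquad
\Out_j^e(\In_j^e(t)) \ra_2 t
\qquad
\In_j^e(\Out_j^e(t)) \ra_2 t .
\]
Both are stable under substitution and create no free variable.

\begin{lemma}[Confluence]
\label{lem:confl}
The union of $\ra_1$ and $\ra_2$ is confluent, and two objects of $\D$ are convertible exactly when their skeletons have a common reduct.
The same holds for $\equiv$ on the terms of $\S$, when annotations are deleted and reduction consists of $\beta\R$ and $\eta$-contraction.
\end{lemma}

\begin{proof}
A conversion step on objects either preserves the skeleton or induces a step between skeletons.
Conversely, each step between skeletons is induced by a conversion between suitable representatives.
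It remains to prove confluence.

The relation $\ra_1$ is confluent.
Indeed, its left-hand sides are linear and contain neither $\In$ nor $\Out$.
Hence two reduction sequences from a skeleton can be replayed on one representative, joined by Definition~\ref{def:expl}, and projected back.

The relation $\ra_2$ decreases the number of nodes.
Its only overlaps are $\Out_j^e(\In_j^e(\Out_j^e(t)))$ and $\In_j^e(\Out_j^e(\In_j^e(t)))$, where both steps give the same result.
So it is confluent by Newman's lemma.

Suppose that $s \ra_1 t_1$ and $s \ra_2 t_2$.
We find $u$ such that $t_1 \ra_2^* u$ and $t_2$ reaches $u$ in at most one $\ra_1$-step.
\begin{itemize}
\item If the redexes are disjoint, we contract both.
\item If the second redex lies in the body or argument of a $\beta$-redex, or in the value of a pattern variable, then the first redex survives by linearity.
We contract the copies of the second redex in $t_1$.
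Copies that end up in labels need no step.
\item If the first redex lies in the subterm $t$ of the second, then the second survives, since no free variable is created.
\item The remaining cases are $(\lambda x.\,t~x)~v$ and $\lambda x.\,(\lambda y.\,t)~x$, where $t_1 = t_2$.
\end{itemize}
This property implies that $\ra_1^*$ and $\ra_2^*$ commute, and the union of two commuting confluent relations is confluent (the lemmas of Hindley and Rosen~\cite{terese}).
For $\S$, the proof is the same without labels, using the confluence of $\beta\R$.
\end{proof}

A type of $\D$ is \emph{stuck} if it is atomic and convertible to no $\ell_j\theta$.
Only \textsc{Atom} can relate two stuck types, and no coercion relates a stuck type and a product.

\begin{lemma}[Unique Unfolding]
\label{lem:unfold}
The following hold in $\D$.
\begin{enumerate}
\item If $c(\vec M) \equiv c'(\vec N)$ for rigid constants $c,c'$ of $\S$, then $c = c'$ and $\vec M \equiv \vec N$.
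\item If $\ell_j\theta \equiv \ell_k\theta'$, then $j = k$ and $\theta \equiv \theta'$ on $\Delta_j$.
\item If a declared type of $\S$ is inert, all instances of the corresponding declared type of $\D$ are stuck.
\end{enumerate}
\end{lemma}

\begin{proof}
Item~1 follows from Lemma~\ref{lem:confl}, as no step applies at the root.
For item~2, repeated use of item~1 shows that $\ell_j$ and $\ell_k$ carry the same constant at every position where both carry one.
Being linear, they have a common instance, so $j = k$.
Item~1 then gives $\theta \equiv \theta'$.
For item~3, a direct lift of $a(\vec M)$ has the form $a(\vec N)$ with $|\vec N| \equiv \vec M$.
If $a(\vec N)\theta \equiv a(\vec p)\theta'$ for a left-hand side $a(\vec p)$, then $\vec N\theta \equiv \vec p\,\theta'$.
Erasure gives $\vec M|\theta| \equiv \vec p\,|\theta'|$ in $\S$, which contradicts inertness.
\end{proof}

The next proof eliminates transitivity, as is done for subtyping~\cite{CG}.

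\begin{lemma}[Composition and Inverses]
\label{lem:groupoid}
If $\kappa_1 : A \sim B$ and $\kappa_2 : B \sim C$, then $\kappa_2 \circ \kappa_1$ is convertible to a coercion from $A$ to $C$.
Every $\kappa : A \sim B$ has an inverse $\kappa^{-1} : B \sim A$, with $\kappa^{-1} \circ \kappa \equiv \id \equiv \kappa \circ \kappa^{-1}$.
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:stable} throughout, together with the following consequence of $\beta$:
\begin{equation}
\label{eq:comp}
\Pi(\gamma_2,\delta_2) \circ \Pi(\gamma_1,\delta_1) \equiv \Pi(\gamma_1 \circ \gamma_2,\ \delta_2 \circ \delta_1[\gamma_2~x]).
\end{equation}
For composition, we proceed by induction on the sum of the sizes.
\begin{itemize}
\item If one coercion ends with \textsc{Atom}, we take the other.
\item If $\kappa_1$ ends with \textsc{Out} or $\kappa_2$ ends with \textsc{In}, we apply the induction hypothesis to its premise and reapply the rule.
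\item Otherwise, if $B$ is atomic, then $\kappa_1 = \In_j^\theta \circ \kappa$ and $\kappa_2 = \kappa' \circ \Out_k^{\theta'}$ with $\ell_j\theta \equiv B \equiv \ell_k\theta'$.
By Lemma~\ref{lem:unfold}, $j = k$ and $\theta \equiv \theta'$.
So $\kappa_2 \circ \kappa_1 \equiv \kappa' \circ \kappa$, and the induction hypothesis applies.
\item Otherwise both end with \textsc{Prod}.
We apply the induction hypothesis to the two compositions on the right of~\eqref{eq:comp}, noting that $\delta_1[\gamma_2~x]$ has the size of $\delta_1$.
\end{itemize}
Inverses are built by induction on size.
We exchange \textsc{In} and \textsc{Out}, and take $\Pi(\gamma^{-1},\delta^{-1}[\gamma^{-1}~x])$ as the inverse of $\Pi(\gamma,\delta)$.
The two equations follow from the cancellation rules and~\eqref{eq:comp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coh}]
Suppose that $\D$ is acyclic.
By Lemma~\ref{lem:groupoid}, it suffices to show $\kappa \equiv \id$ whenever $\kappa : A \sim B$ and $A \equiv B$.
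We proceed by induction on size.

Read from its conclusion, the derivation consists of $m$ uses of \textsc{Out} and $n$ uses of \textsc{In}, in some order, followed by a coercion $\kappa_0 : A_m \sim B_n$ that ends with \textsc{Atom} or \textsc{Prod}.
Here $A = A_0 \rhd \dots \rhd A_m$ and $B = B_0 \rhd \dots \rhd B_n$.
By Lemma~\ref{lem:unfold}, $A_i \equiv B_i$ for $i \le \min(m,n)$, and corresponding steps use the same isomorphism with convertible parameters.

If $m < n$, then $A_m \equiv B_m$ is atomic, so $\kappa_0$ ends with \textsc{Atom}.
Then $B_m \rhd^+ B_n \equiv B_m$, which contradicts acyclicity.
The case $n < m$ is symmetric.
Hence $m = n$ and $\kappa \equiv \upsilon^{-1} \circ \kappa_0 \circ \upsilon$, where $\upsilon$ is the composite of the $m$ terms $\Out_j^\theta$.
If $\kappa_0 = \id$, we are done.
Otherwise $\kappa_0 = \Pi(\gamma,\delta)$ relates convertible products.
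The induction hypothesis gives $\gamma \equiv \id$.
So the source and target of $\delta$ are convertible, and it also gives $\delta \equiv \id$.
Thus $\kappa_0 \equiv \id$ by $\eta$.

Conversely, a cycle $A \rhd^+ A$ gives a coercion $\kappa : A \sim A$ that is a nonempty composite of terms $\Out_j^\theta$.
For a variable $z$, the skeleton of $\kappa~z$ reduces to a normal form $\Out^{e_n}_{j_n}(\dots\Out^{e_1}_{j_1}(z)\dots)$ different from $z$.
By Lemma~\ref{lem:confl}, $\kappa \not\equiv \id$.
\end{proof}

\section{Lifting Judgments}
\label{sec:lift}

\subsection{Lifting Theorem}

\begin{theorem}[Lifting]
\label{thm:lift}
Let $\D$ be an acyclic explicit variant of a regular theory $\S$.
Take $\S$ without $\eta$, or with $\eta$ if it is terminating.
Every well-formed context $\Gamma_0$ of $\S$ has a lift, and the following hold for every lift $\Gamma$.
\begin{enumerate}
\item If $\Gamma_0 \vdash_\S A_0 : \Type$, then $\Gamma \vdash A_0 \lift A$ for some $A$.
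\item If $\Gamma_0 \vdash_\S M : A_0$ and $\Gamma \vdash A_0 \lift A$, then $\Gamma \vdash M \lift N : A$ for some $N$.
\item Lifts in $\Gamma$ of well-formed types that are convertible in $\S$ are related by a coercion.
\item Lifts in $\Gamma$, at the same type, of well-typed objects that are convertible in $\S$ are convertible.
\end{enumerate}
\end{theorem}

The proof shows that reduction preserves lifts, and that two lifts of the same term differ by a coercion.
By Lemmas~\ref{lem:stable} and~\ref{lem:groupoid}, every lift is a direct lift followed by exactly one \textsc{Cast}.
A term is \emph{liftable} if it has a lift in some context; its subterms are then liftable too.
The first three lemmas do not use acyclicity.

\begin{lemma}[Substitution]
\label{lem:subst}
Let $\Gamma \vdash \theta_0 \lift \theta : \Delta$.
If $\Delta \vdash M \lift N : A$, then $\Gamma \vdash M\theta_0 \lift N\theta : A\theta$.
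The same holds for types.
\end{lemma}

\begin{proof}
By induction on lifting, using weakening under binders and Lemma~\ref{lem:stable} for \textsc{Cast}.
\end{proof}

\begin{lemma}[Simulation]
\label{lem:sim}
If $t$ reduces to $t'$ by $\beta\R$ in $\S$, then every lift of $t$ is a lift of $t'$, in the same context and at the same type.
\end{lemma}

\begin{proof}
We consider one step and proceed by induction on lifting.
For \textsc{Cast}, and for a step below the root, we apply the induction hypothesis to a premise and reapply the rule.
There remain direct lifts of redexes.
\begin{itemize}
\item \underline{$\beta$-redex}:
Let $(\lambda x : A_0.\,M)~N$ lift to $F~P$, with $F : \Pi x : A'.\,B'$.
Then $F \equiv \Pi(\kappa,\kappa')~(\lambda x : A.\,Q)$, where $\Gamma, x : A \vdash M \lift Q : B$, $\kappa : A' \sim A$ and $\kappa' : B[\kappa~x] \sim B'$.
By \textsc{Cast}, $N \lift \kappa~P : A$.
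By Lemma~\ref{lem:subst}, $M[N] \lift Q[\kappa~P] : B[\kappa~P]$.
Since $F~P \equiv \kappa'[P]~(Q[\kappa~P])$, a \textsc{Cast} along $\kappa'[P]$ gives $M[N] \lift F~P : B'[P]$.

\item \underline{Instance $\ell\theta_0$ of a rule}:
We first prove a claim by induction on the non-variable subterms $p$ of $\ell$.
\emph{Every direct lift of $p\theta_0$ is convertible to a well-typed term $p\theta$ of the same type, where $x\theta$ is a lift of $x\theta_0$ for each variable $x$ of $p$.}

Let $p = d(\vec p)$, and let $d(\vec N)$ be the direct lift.
If $p_i$ is a variable, we set $p_i\theta = N_i$.
Otherwise $N_i$ comes from a direct lift $N_i'$ by one \textsc{Cast}.
The source and target of this cast are stuck, by Definition~\ref{def:reg}(3) and Lemma~\ref{lem:unfold}(3).
So they are convertible and $N_i \equiv N_i'$, and the induction hypothesis gives $N_i' \equiv p_i\theta$.
By linearity, these choices define a single substitution $\theta$.
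Replacing each $N_i$ by $p_i\theta$ preserves typing, by the conversion rule.
This proves the claim.

So the given lift of $\ell\theta_0$ is convertible to a well-typed $\ell\theta$.
Let $\Delta$ be the context of the rule.
We have $\Gamma \vdash_\D \theta : \Delta$.
For an object-level rule, this is part of Definition~\ref{def:expl}.
For a type-level rule, it follows by inversion: the type of $x$ in $\Delta$ is convertible to the type $E$ expected at its position in $\ell$, and $x\theta$ has type $E\theta$.
By uniqueness of types and \textsc{Cast}, we get $\Gamma \vdash \theta_0 \lift \theta : \Delta$.
Lemma~\ref{lem:subst} gives $r\theta_0 \lift \hat r\theta$.
We conclude by \textsc{Cast}, using $\hat r\theta \equiv \ell\theta$ for an object-level rule and $\hat r\theta \sim \ell\theta$ for a type-level rule. \qedhere
\end{itemize}
\end{proof}

\begin{lemma}[Normal Forms]
\label{lem:nf}
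Let $t$ be a liftable $\beta\R$-normal term of $\S$.
\begin{enumerate}
\item After deleting annotations, the $\eta$-normal form of $t$ is still $\beta\R$-normal.
\item If $t \equiv c(\vec M)$ with $c$ rigid and matched, then $t = c(\vec N)$ with $\vec N \equiv \vec M$.
\end{enumerate}
\end{lemma}

\begin{proof}
The term $t$ has no subterm $c(\vec M)~N$ with $c$ matched, because a direct lift of $c(\vec M)$ has a stuck type, which cannot be cast to a product.
We show that this property and normality are preserved by a step $\lambda x.\,v~x \ra v$.
The abstraction is not applied, so the step creates neither a $\beta$-redex nor a forbidden subterm.
By linearity, it could create an instance of a left-hand side only if the root of $v$ were a matched constant.
But then $v~x$ would be forbidden.
This proves item~1.

For item~2, Lemma~\ref{lem:confl} shows that the $\eta$-normal form of $t$ has root $c$.
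We have just seen that no step at the root produces $c$.
So $t = c(\vec N)$, and $\vec N \equiv \vec M$ by Lemma~\ref{lem:confl}.
\end{proof}

For the next two lemmas, we assume that $\D$ is acyclic.
Two types of $\S$ \emph{agree} if any lifts $A$ and $A'$ of them in a common context satisfy $A \sim A'$.
Two objects \emph{agree} if any lifts $N : A$ and $N' : A'$ of them in a common context satisfy $N' \equiv \kappa~N$ for some $\kappa : A \sim A'$.
By Lemma~\ref{lem:groupoid}, it suffices to check this for direct lifts.
Two objects \emph{weakly agree} if any lifts of them in a common context and at the same type are convertible.
By Theorem~\ref{thm:coh}, agreement implies weak agreement.

\begin{lemma}[Congruence]
\label{lem:congr}
\leavevmode
\begin{enumerate}
\item If $\vec M$ and $\vec M'$ weakly agree pointwise, then $d(\vec M)$ and $d(\vec M')$ agree, for every constant $d$.
\item If $M$ and $M'$ agree, and $N$ and $N'$ weakly agree, then $M~N$ and $M'~N'$ agree.
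\item Two products, or two abstractions, agree if their domains agree and their bodies agree.
\end{enumerate}
Consequently, every term agrees with itself.
\end{lemma}

\begin{proof}
For item~1, we compare the lifted arguments from left to right.
If the earlier ones are convertible, the next two have convertible types, so they are convertible by weak agreement.

For item~2, let $F~P$ and $F'~P'$ be direct lifts.
We have $F' \equiv \Pi(\kappa,\kappa')~F$ for some coercions $\kappa$ and $\kappa'$.
Then $\kappa~P'$ is a lift of $N'$ at the type of $P$, so $\kappa~P' \equiv P$.
Hence $F'~P' \equiv \kappa'[P']~(F~P)$.

For item~3, let $A$ and $A'$ be the lifted domains, let $u$ and $u'$ be the lifted bodies, and take $\kappa : A' \sim A$.
In the context $\Gamma, x : A'$, we have $x \lift \kappa~x : A$.
By Lemma~\ref{lem:subst}, $u[\kappa~x]$ is a lift of the first body in this context.
So some coercion $\kappa'$ relates it to $u'$, and $\Pi(\kappa,\kappa')$ relates the two direct lifts.

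The last statement follows by induction on terms, as a variable agrees with itself.
\end{proof}

\begin{lemma}[Conversion]
\label{lem:conv}
Let $t$ and $t'$ be terms of $\S$.
\begin{enumerate}
\item If $t \equiv_{\beta\R} t'$, then they agree.
\item If $t \equiv t'$ and both have $\beta\R$-normal forms, then they agree if they are types, and weakly agree if they are objects.
\end{enumerate}
\end{lemma}

\begin{proof}
For item~1, $t$ and $t'$ have a common reduct.
By Lemma~\ref{lem:sim}, their lifts are lifts of this reduct, which agrees with itself.

For item~2, by Lemma~\ref{lem:sim} we may assume that both terms are liftable and normal.
We prove in addition that they agree when neither is an abstraction.
We proceed by induction on their total number of nodes, where annotations are ignored and an abstraction counts for three.
\begin{itemize}
\item Suppose that neither is an abstraction.
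By Lemmas~\ref{lem:confl} and~\ref{lem:nf}, they have the same $\eta$-normal form up to annotations.
No $\eta$-step changes their roots.
So they have the same root, and their immediate subterms are pairwise convertible.
The function part of a normal application is not an abstraction.
We conclude by the induction hypothesis and Lemma~\ref{lem:congr}.
\item Otherwise, say $t = \lambda x : A_0.\,M$.
Let $u$ and $u'$ be lifts of $t$ and $t'$ at the same type.
Coercions are invertible, so after casting both we may assume that $u = \lambda x : A.\,N$ is direct.
Let $M'$ be the body of $t'$ if $t'$ is an abstraction, and $t'~x$ otherwise.
Then $M'$ is normal and $M \equiv M'$.
By Lemma~\ref{lem:sim}, $u'~x$ is a lift of $M'$ at the type of $N$.
The measure has decreased, so $N \equiv u'~x$.
Hence $u \equiv u'$ by $\eta$. \qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lift}]
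Items 3 and 4 follow from Lemma~\ref{lem:conv}.
We prove items 1 and 2 by induction on typing derivations, for all lifts $\Gamma$.
Any two lifts of $A_0$ are related by a coercion, so in item~2 it suffices to treat one of them.
\begin{itemize}
\item \underline{Variable}: Its type in $\Gamma$ lifts its type in $\Gamma_0$.
\item \underline{Constant}: We lift the arguments from left to right.
By Lemma~\ref{lem:subst}, the type expected in $\D$ for the next argument lifts the type expected in $\S$, so the induction hypothesis applies.
The same lemma handles the result type.
\item \underline{Product and abstraction}: We lift the domain to $A$, and apply the induction hypothesis to the body in $\Gamma, x : A$.
\item \underline{Application}: The function has a lift at a lift of its type, which we cast to a direct lift $\Pi x : A.\,B$.
We lift the argument at $A$ and use Lemma~\ref{lem:subst} for the result type.
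\item \underline{Conversion}: The object has a lift at a lift of the old type, and the new type has a lift.
Item~3 provides a coercion between them, and we apply \textsc{Cast}.
\end{itemize}
Each case for objects also produces a lift of the type, which is carried along in the induction.
Finally, contexts are lifted from left to right using item~1.
\end{proof}

\begin{corollary}[Reflection]
\label{cor:refl}
Under the hypotheses of Theorem~\ref{thm:lift}, let $\Gamma \vdash_\D A : \Type$.
\begin{enumerate}
\item If $|\Gamma| \vdash_\S M : |A|$, then $\Gamma \vdash_\D N : A$ for some $N$ with $|N| \equiv M$.
We can choose $N$ without $\beta$-redexes outside annotations.
\item If $N$ and $N'$ have type $A$ in $\Gamma$ and $|N| \equiv_{\beta(\eta)\R} |N'|$, then $N \equiv N'$.
\end{enumerate}
In particular, if $\S$ is terminating and taken with $\eta$, erasure is a bijection between the inhabitants of $A$ and those of $|A|$, up to conversion.
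\end{corollary}

\begin{proof}
By Lemma~\ref{lem:erase}, $\Gamma$, $A$ and all inhabitants of $A$ lift their erasures, so Theorem~\ref{thm:lift} applies.
For normality, replace every atomic type by one base type and every product by an arrow.
This map is invariant under substitution and under the conversion of $\D$.
So well-typed objects of $\D$ are simply typable, and $\beta$-reduction outside annotations terminates on them.
\end{proof}

Thus every proof in a theory of Example~\ref{ex:pts} comes from a $\beta$-normal proof with explicit abstraction and application constants, even if the encoding does not normalize.

\subsection{Establishing the Hypotheses}

The \emph{inferred context} of a linear left-hand side lists its variables from left to right, each with the type expected at its position.
A rule is \emph{well typed} if, in the preceding theory, its inferred context is well formed and its two sides are either well-formed types or objects of the same type in that context.

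\begin{theorem}[Acyclicity and Existence]
\label{thm:exist}
Let $\S$ be regular.
\begin{enumerate}
\item If $\S$ is guarded or terminating, every explicit variant of $\S$ is acyclic.
\item Suppose that $\S$ is orthogonal and has well-typed rules.
If $\S$ is terminating, or is guarded with its declarations and rules checked without $\eta$, then $\S$ has an explicit variant.
\end{enumerate}
\end{theorem}

\begin{proof}
For item~1, a cycle gives an infinite chain $A_0 \rhd A_1 \rhd \cdots$ of atomic types, say $A_i \equiv \ell_i\theta_i$ and $A_{i+1} \equiv \hat r_i\theta_i$.
A direct lift has the root of the original type, so $\S$ is not guarded.

Suppose that $\S$ is terminating.
We build reducts $B_i$ of $B_0 = |A_0|$ such that $B_i$ and $|A_i|$ have the same root and convertible arguments.
By Lemmas~\ref{lem:erase} and~\ref{lem:sim}, all reducts of $B_0$ are terminating and liftable.
We normalize the arguments of $B_i$.
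By Lemma~\ref{lem:nf}(2) and linearity, the result is $\ell_i\theta'$ with $\theta' \equiv |\theta_i|$.
It reduces to $B_{i+1} = r_i\theta'$, which has the required form because $\hat r_i$ is a direct lift of $r_i$.
This gives an infinite reduction, a contradiction.

For item~2, the hypotheses pass to the prefixes of $\S$.
So we may assume that a prefix has an acyclic explicit variant, and treat the next item.
A declaration is lifted by Theorem~\ref{thm:lift}.

For a rule $\ell \lra r$, we traverse $\ell$ from left to right.
We build its inferred context $\Delta$ in $\D$, and show that each proper subterm $p$ lifts to itself at the type $E$ expected at its position.
By Lemma~\ref{lem:subst}, $E$ lifts the type $E_0$ expected in $\S$.
If $p$ is a variable, we add $p : E$ to $\Delta$.
Otherwise we first treat its arguments, and get $p \lift p : F$, where $F$ lifts the result type $F_0$ of $p$ in $\S$.
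Since $\ell$ is well typed, $F_0$ and $E_0$ are convertible, so $F \sim E$ by Lemma~\ref{lem:conv}.
Both are stuck, so $F \equiv E$.

Hence $\Delta$ lifts the inferred context of $\S$, and $\ell$ lifts to itself.
Theorem~\ref{thm:lift} now provides $\hat r$.
The condition on instances in Definition~\ref{def:expl}(3) holds by inversion, in any extension of the theory, because $\Delta$ is the inferred context.
Confluence holds by orthogonality.
\end{proof}

The Lifting theorem also applies to ill-typed linearized rules, once an explicit variant is given.
For instance, consider $\mathsf{hd}(a,\mathsf{cons}(a',x,l)) \lra x$ on polymorphic lists.
We take $\Delta = (a : \Set, x : \El(a))$ and $C = \El(a)$.
A well-typed instance satisfies $\mathsf{list}(a) \equiv \mathsf{list}(a')$, and so $a \equiv a'$ by Lemma~\ref{lem:unfold}(1), whose proof does not use typing.

The next two examples show that neither cycles nor overlaps can simply be allowed.

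\begin{example}[Cycles]
Consider recursive sorts, given by $\mathsf{fix} : (\Set \ra \Set) \ra \Set$ and $\El(\mathsf{fix}(F)) \lra \El(F~\mathsf{fix}(F))$.
This theory is regular, but $\El(\mathsf{fix}(\lambda x.\,x))$ unfolds to itself.
For any cycle, the proof of Theorem~\ref{thm:coh} gives two inconvertible objects with the same type and the same erasure.
So acyclicity is necessary for Corollary~\ref{cor:refl}(2).
\end{example}

\begin{example}[Overlaps]
\label{ex:overlap}
Take types $a_1,a_2,a_3$, a family $P : a_3 \ra \Type$, and the rules $a_1 \lra a_2$, $a_2 \lra a_3$ and $a_1 \lra a_3$.
This theory is guarded, and it satisfies Definition~\ref{def:reg} except that two left-hand sides overlap.
Replace the three rules by isomorphisms, and consider the goal $P(\Out_2(\Out_1(x)))$ in the context $x : a_1,\ h : P(\Out_3(x))$.
Its erasure is proved by $h$.
The only possible $\beta$-normal proof of the goal itself is also $h$.
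But $\Out_3(x) \not\equiv \Out_2(\Out_1(x))$ by Lemma~\ref{lem:confl}, whose proof does not use the absence of overlaps.
So erasure does not reflect inhabitation.
\end{example}

\section{Weak Theory Morphisms}
\label{sec:weak}

\subsection{Formal Definition}

A theory morphism in the sense of~\cite{TR} is the homomorphic extension $\mu$ of an assignment of closed terms to constants.
Each constant must be sent to a term of its translated type or kind, and the two sides of each rule must be sent to convertible terms.
Such a map commutes with substitution and preserves conversion and typing~\cite[Section~3.2]{TR}.
These facts are proved by inductions that use neither confluence nor termination.

\begin{definition}[Weak theory morphism]
Let $\S$ be a regular theory with an explicit variant $\D$, and let $\T$ be any theory with $\eta$.
A \emph{weak theory morphism} from $\S$ to $\T$ is a theory morphism $\mu$ from $\D$ to $\T$.
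That is:
\begin{enumerate}
\item every constant of $\S$ is sent to a closed term whose type or kind is the translation of the one declared in $\D$,
\item for every object-level rule, we have $\mu(\ell) \equiv \mu(\hat r)$,
\item for every type-level rule, we are given $i_j : \mu(\hat r_j) \ra \mu(\ell_j)$ and $o_j : \mu(\ell_j) \ra \mu(\hat r_j)$ in the context $\mu(\Delta_j)$, such that $o_j~(i_j~z) \equiv z$ and $i_j~(o_j~z) \equiv z$ for a fresh variable $z$.
\end{enumerate}
\end{definition}

No condition relates the isomorphisms chosen for different rules.
Composing an ordinary morphism from $\S$ with erasure gives a weak morphism in which all $i_j$ and $o_j$ are identities.

\subsection{Judgment Preservation Theorem}

\begin{theorem}[Judgment Preservation]
\label{thm:pres}
Let $\S$ be a regular theory with an acyclic explicit variant $\D$, and let $\mu$ be a weak morphism from $\S$ to $\T$.
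Take $\S$ without $\eta$, or with $\eta$ if it is terminating.
Suppose that $\Gamma_0 \vdash_\S M : A_0$.
\begin{enumerate}
\item $\Gamma_0$ and $A_0$ have lifts.
For any such lifts $\Gamma$ and $A$, the object $M$ has a lift $N$ with $\mu(\Gamma) \vdash_\T \mu(N) : \mu(A)$.
\item Up to conversion, $\mu(N)$ depends only on $\Gamma$, on $A$ and on the conversion class of $M$.
\item If $\Gamma_0 \vdash_\D A_0 : \Type$, we may take $\Gamma = \Gamma_0$ and $A = A_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Items 1 and 2 follow from Theorem~\ref{thm:lift}, since $\mu$ preserves the typing and the conversion of $\D$.
Item~3 follows from Lemma~\ref{lem:erase}(4).
\end{proof}

Item~3 covers the common situation where the statement is well formed without type-level rewriting.
The statement is then translated homomorphically, whatever rules its proof uses.
By Lemma~\ref{lem:subst} and item~2, the translation also commutes with substitution, up to conversion.

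\begin{remark}[Logical Relations]
Weak morphisms with the same explicit variant are ordinary morphisms from $\D$.
The logical relations of~\cite{TR} can therefore be defined on them, and the Abstraction theorem proved there applies to every lift $N$ given by Theorem~\ref{thm:pres}.
\end{remark}

\subsection{Applications}

\subsubsection{From Hard-Sorted Logic to Soft-Sorted Logic}

The theory $\SFOL'$ of~\cite{TR} has $\Set$, $\Prop$, $\Prf$ and implication as in Example~\ref{ex:hfol}.
It also has a type $\tm$ of terms, a sorting judgment $x \mathbin{\#} a$, and a quantifier with the rule
\[
\Prf~(\forall~a~p) \lra \Pi x : \tm.\,\Pi h : x \mathbin{\#} a.\,\Prf~(p~x~h).
\]
Its type $\pair~a$ packs a term with a proof that it has sort $a$, subject to
\[
\fst~a~(\mk~a~x~h) \lra x
\qquad
\snd~a~(\mk~a~x~h) \lra h
\qquad
\mk~a~(\fst~a~m)~(\snd~a~m) \lra m .
\]
Following~\cite{TR}, we set $\mu(\El) = \pair$ and $\mu(\forall) = \lambda a.\,\lambda p.\,\forall~a~(\lambda x.\,\lambda h.\,p~(\mk~a~x~h))$, and we keep the other constants.
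The rule for implication is sent to the identity isomorphism.
The two sides of the rule for $\forall$ become
\[
\Pi x : \tm.\,\Pi h : x \mathbin{\#} a.\,\Prf~(p~(\mk~a~x~h))
\qquad\text{and}\qquad
\Pi m : \pair~a.\,\Prf~(p~m),
\]
which is where the ordinary morphism fails.
We take
\[
i = \lambda H.\,\lambda x.\,\lambda h.\,H~(\mk~a~x~h)
\qquad\qquad
o = \lambda H.\,\lambda m.\,H~(\fst~a~m)~(\snd~a~m).
\]
These are the terms that Traversi\'e and Rabe use for the deductive quantifier.
By the rules for pairs and $\eta$, we have $o~(i~H) \equiv \lambda m.\,H~m \equiv H$ and $i~(o~H) \equiv \lambda x.\,\lambda h.\,H~x~h \equiv H$.
So $\mu$ is a weak morphism.
Since $\HFOL$ is guarded, Theorem~\ref{thm:pres} translates every judgment of computational $\HFOL$ without $\eta$ into computational $\SFOL'$.
Neither the framework nor the target has to be extended.

\subsubsection{From Computation to Deduction}

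There is no ordinary morphism from computational $\HFOL$ to a theory without type-level rules.
Indeed, in such a theory the number $n$ of products in $\mu(\Prf)~M$, outside objects and annotations, is independent of $M$ and invariant under conversion.
The rule for implication would require $n = 2n+1$.

In contrast, the identity of $\D$ is a weak morphism from $\S$ to $\D$.
So every regular theory with an acyclic explicit variant translates into a theory without type-level rules.
For Example~\ref{ex:pts}, this sends the encoding of Cousineau and Dowek to an encoding with explicit abstraction and application, similar to that of~\cite{felicissimo} but with $\eta$-laws.
Here coherence is essential, because the inserted constants occur inside dependent types.

\section{Conclusion}

\paragraph{Summary}
For a regular theory with an acyclic explicit variant, a type-level rule can be replaced by a pair of mutually inverse functions.
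The two cancellation laws imply all the coherence equations that dependent types can observe.
This gives a reflection theorem for the erasure of isomorphisms, and a translation template whose obligations are still finitely many typing and conversion checks.
For sources without $\eta$, no termination argument is needed.

\paragraph{Overlapping Rules}
Our results do not cover non-left-linear sources, nor type-level rules that overlap with other rules, as in some encodings of cumulative universes.
Example~\ref{ex:overlap} shows that overlaps require further equations between the isomorphisms.
By analogy with Squier's theorem~\cite{squier}, one equation per critical pair may suffice for terminating theories.
We leave this open.

\begin{thebibliography}{99}

\bibitem{AF} M.~Abadi and M.~Fiore. Syntactic considerations on recursive types. In \emph{LICS}, 1996.

\bibitem{assaf} A.~Assaf. Conservativity of embeddings in the $\lambda\Pi$ calculus modulo rewriting. In \emph{TLCA}, 2015. arXiv:1504.05038.

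\bibitem{dedukti} A.~Assaf et al. Dedukti: a logical framework based on the $\lambda\Pi$-calculus modulo theory. arXiv:2311.07185.

\bibitem{theoryU} F.~Blanqui, G.~Dowek, \'E.~Grienenberger, G.~Hondet, and F.~Thir\'e. A modular construction of type theories. \emph{Logical Methods in Computer Science}, 19(1), 2023.

\bibitem{BDTW} V.~Blot, G.~Dowek, T.~Traversi\'e, and T.~Winterhalter. From rewrite rules to axioms in the $\lambda\Pi$-calculus modulo theory. In \emph{FoSSaCS}, 2024. arXiv:2402.09024.

\bibitem{bocquet} R.~Bocquet. Coherence of strict equalities in dependent type theories. Preprint, 2020.

\bibitem{CD} D.~Cousineau and G.~Dowek. Embedding pure type systems in the lambda-Pi-calculus modulo. In \emph{TLCA}, 2007.

\bibitem{curien} P.-L.~Curien. Substitution up to isomorphism. \emph{Fundamenta Informaticae}, 19, 1993.

\bibitem{CG} P.-L.~Curien and G.~Ghelli. Coherence of subsumption, minimum typing and type-checking in $F_\le$. \emph{Mathematical Structures in Computer Science}, 2(1), 1992.

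\bibitem{dowek} G.~Dowek. About folding-unfolding cuts and cuts modulo. \emph{Journal of Logic and Computation}, 11(3), 2001.

\bibitem{felicissimo} T.~Felicissimo. Adequate and computational encodings in the logical framework Dedukti. In \emph{FSCD}, 2022.

\bibitem{LF} R.~Harper, F.~Honsell, and G.~Plotkin. A framework for defining logics. \emph{Journal of the ACM}, 40(1), 1993.

\bibitem{hofmann} M.~Hofmann. Conservativity of equality reflection over intensional type theory. In \emph{TYPES}, 1995.

\bibitem{KOR} J.~W.~Klop, V.~van Oostrom, and F.~van Raamsdonk. Combinatory reduction systems: introduction and survey. \emph{Theoretical Computer Science}, 121, 1993.

\bibitem{kovacs} A.~Kov\'acs. \emph{Type-Theoretic Signatures for Algebraic Theories and Inductive Types}. PhD thesis. arXiv:2302.08837.

\bibitem{LSX} Z.~Luo, S.~Soloviev, and T.~Xue. Coercive subtyping: theory and implementation. \emph{Information and Computation}, 223, 2013.

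\bibitem{squier} C.~Squier, F.~Otto, and Y.~Kobayashi. A finiteness condition for rewriting systems. \emph{Theoretical Computer Science}, 131, 1994.

\bibitem{terese} Terese. \emph{Term Rewriting Systems}. Cambridge University Press, 2003.

\bibitem{TR} T.~Traversi\'e and F.~Rabe. Formalizing representation theorems for a logical framework with rewriting. arXiv:2504.07537, 2025.

\bibitem{devrijer} R.~de Vrijer. Conditional linearization. \emph{Indagationes Mathematicae}, 10(1), 1999.

\bibitem{WST} T.~Winterhalter, M.~Sozeau, and N.~Tabareau. Eliminating reflection from type theory. In \emph{CPP}, 2019.

\end{thebibliography}

\end{document}
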